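\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Large Scale Online Markov Decision Processes\\ with Misspecified Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov Decision Processes (MDPs) with adversarial rewards in which the state space is too large to enumerate and occupancy measures are modeled as mixtures of $d$ features. The known $\tilde O(\sqrt T)$ regret bound for this model applies only to policies that the features represent exactly. Even for a fixed reward, known guarantees for inexact features contain an error that further computation does not reduce. We show that this error can be removed. Using only a simulator of the transitions, our algorithm has regret $O(\tau^{3/2}\sqrt{dT\ln|A|\ln T})$ against every policy whose occupancy measure the features match, state by state, up to relative error of order $1/\tau$. Here $\tau$ is the mixing time, $A$ is the action space and $T$ is the number of periods. The running time is independent of the number of states and, for fixed $|A|$, polynomial in $d$, $\tau$ and $T$. The tolerance $1/\tau$ is the exact threshold: for relative error $\eps$ with $\eps\tau$ large, $\tilde O(\sqrt T)$ regret costs $T^{\Theta(\eps\tau)}$ oracle calls. Against an arbitrary policy, only the part of the error above the threshold contributes linear regret, at a rate that is optimal up to a logarithmic factor.
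\end{abstract}

\section{Introduction}

In an Online Markov Decision Process, a decision maker controls a system with fixed dynamics while an adversary changes the reward function from period to period \cite{even2009,yu2009}. Performance is measured by regret against stationary policies. The long-run reward of a policy is linear in its \emph{occupancy measure}, the stationary distribution of its state-action pairs. The problem is therefore close to online linear optimization, with one variable for every state-action pair.

When there are too many states, one can model the occupancy measure as a mixture $\Phi\theta$ of $d$ given distributions. Abbasi-Yadkori, Bartlett and Malek \cite{abbasi2014} analyzed this linear architecture for a fixed reward. Rivera Cardoso, Wang and Xu \cite{cardoso2019} brought it to Online MDPs. They obtained $\tilde O(\sqrt T)$ regret against the class $\Pi^\Phi$ of policies whose occupancy measure is \emph{equal} to some $\Phi\theta$.

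Equality is a severe requirement. An occupancy measure satisfies one balance equation per state, while $\theta$ has only $d$ coordinates. Thus $\Pi^\Phi$ can be empty even if the features are excellent approximations, and an arbitrarily small change in the transition probabilities can make it empty. For approximate features, the usual form of guarantee is a regret of order $\sqrt T$ plus $T$ times an approximation error, which is no longer sublinear.

This paper asks whether sublinear regret can be achieved efficiently when the features are only approximately correct. We show that it can, and we determine how much error is tolerable.

\subsection{Main Results}

Let $\Pi^\Phi_\eps$ be the class of policies whose occupancy measure agrees with some $\Phi\theta$ up to relative error $\eps$ at each state (Definition~\ref{def:err}). This class is not described by $d$ parameters. If a policy in $\Pi^\Phi$ visits every state, then $\Pi^\Phi_\eps$ contains a neighborhood of it in the space of all policies.

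\textbf{Sublinear regret with inexact features.} For $\eps=1/(4\tau)$, our algorithm has regret
\[
O\big(\tau^{3/2}\sqrt{dT\ln|A|\ln T}\big)
\]
against all of $\Pi^\Phi_\eps$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). The tolerance $\eps$ does not shrink with $T$. The algorithm needs samples of the transitions, but no transition probabilities and no value function features. Its running time is polynomial for fixed $|A|$, and it is also polynomial in $|A|$ if $\eps$ is reduced to $1/(4\tau|A|)$. Neither bound involves $|S|$ or a problem dependent constant. In particular, for a fixed reward, features of fixed accuracy for an optimal policy suffice to approach the optimal average reward to any accuracy in polynomial time.

\textbf{Arbitrary policies.} Against a policy outside $\Pi^\Phi_\eps$, the same algorithm pays only for the error in excess of $\eps$. If the relative error has $k$-th moment $e_k^k$, the loss per period is $O((4\tau e_k)^k)$, simultaneously for all $k\ge1$.

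\textbf{The threshold is sharp.} For general $\eps$ the cost is governed by
\begin{equation}\label{eq:chi}
\chi\triangleq\frac{\ln|A|}{\ln(1+1/(\eps\tau))}.
\end{equation}
Our algorithm uses $|A|^{O(1)}T^{O(1+\chi)}$ operations per period. Any simulation-based algorithm with $\tilde O(\sqrt T)$ regret needs about $T^{\chi/32-2}/|A|$ oracle calls per period, even if $d=1$ and the reward is fixed (Theorem~\ref{thm:lower}). For fixed $|A|\ge3$, polynomial time is therefore possible if and only if $\eps=O(1/\tau)$. If $\eps$ is larger by a logarithmic factor, the regret becomes linear.

\subsection{Related Work}

Online MDPs under a mixing condition were introduced in \cite{even2009,yu2009} and studied further in \cite{neu2014,dick2014}. The $\sqrt T$-regret algorithms of these papers take time polynomial in $|S|$. The closest work to ours is \cite{cardoso2019}, whose regret against $\Pi^\Phi$ is $O(c_{S,A}\ln(|S||A|)\sqrt{\tau T}\ln T)$. The constant $c_{S,A}$ comes from the sensitivity of a linear program and may grow with $|S|$. Our bound has no such constant and holds for a larger class, but its explicit dependence on $\tau$ and $d$ is worse.

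For a fixed reward, \cite{abbasi2019} observes that the features may admit no feasible point. It proves an excess loss of the order of the square root of the constraint violation. The bound of \cite{chen2018} adds the approximation errors of the occupancy measure and the value function. Regret bounds for misspecified value features also contain a term linear in $T$ \cite{zanette2020,vial2022}; see \cite{du2020} for lower bounds. That term can be avoided when the error is small compared with suboptimality gaps \cite{zhang2024,liu2025}. We assume no gaps, and our condition does not involve the rewards.

Several of our tools come from earlier work. Planning at a single state by simulation goes back to \cite{kearns2002}. Our estimator adapts the multilevel Picard method \cite{hutzenthaler2020}. In \cite{beck2025} that method is applied to discounted Bellman equations, at a polynomial cost whose degree grows with the effective horizon; see also \cite{onestate2026}. Regularized average-reward Bellman equations are treated in \cite{neu2017}. Small policy changes and the measurement of advantages under a reference distribution appear in \cite{kakade2002,bagnell2003}. Our potential is a logarithmic barrier, used in the spirit of \cite{abernethy2008,batson2012}. The lower bound is a combination lock with hidden bad states, as in \cite{sekhari2021}. The main new ingredient is Lemma~\ref{lem:cut}. It shows that planning near one policy yields a linear inequality in $\theta$ that remains valid under misspecification and holds with a margin.

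\section{Problem Formulation: Online MDP with a Simulator}

The state space $S$ and the action space $A$ are finite, and $|A|\ge2$. In period $t\in[T]$ the decision maker sees $s_t$, chooses $a_t$ and earns $r_t(s_t,a_t)$. The next state is drawn from $P(\cdot\mid s_t,a_t)$. The functions $r_t:S\times A\to[0,1]$ are arbitrary but fixed in advance.\footnote{The formulation in \cite{cardoso2019} lets $r_t$ depend on $s_t$. We exclude this. If the state is uniform on two values in every period, the reward $\mathbb I\{s\ne s_t\}$ gives the decision maker $0$ and an independent run of any policy $T/2$.} A policy $\pi$ assigns a distribution $\pi(s)\in\Delta_A$ to each state. Let $(s_t^\pi,a_t^\pi)$ be its trajectory from the same initial distribution. The regret against $\pi$ is
\[
\Reg(T,\pi)\triangleq\E\sum_{t=1}^T r_t(s^\pi_t,a^\pi_t)-\E\sum_{t=1}^T r_t(s_t,a_t).
\]

We are given a matrix $\Phi$ whose columns $\Phi_1,\dots,\Phi_d$ are probability distributions on $S\times A$. They need not be occupancy measures. An \emph{oracle call} is one of the following:
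\begin{enumerate}
\item draw a sample from $P(\cdot\mid s,a)$ for a chosen pair $(s,a)$;
\item evaluate $\Phi_j(s,a)$, or draw a sample from $\Phi_j$;
\item evaluate $r_i(s,a)$, where $i$ is a period whose action has already been taken.
\end{enumerate}
Running time counts oracle calls and elementary operations on real numbers.

\section{Preliminaries}

Let $P^\pi$ be the state transition matrix of $\pi$. We use the same mixing condition as \cite{even2009,cardoso2019}.

\begin{assumption}\label{as:mix}
There is a known $\tau\ge1$ such that $\|\nu P^\pi-\nu'P^\pi\|_1\le\gamma\|\nu-\nu'\|_1$ for all policies $\pi$ and all $\nu,\nu'\in\Delta_S$, where $\gamma\triangleq e^{-1/\tau}$.
\end{assumption}

Write $\spn(f)=\max f-\min f$ and $(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. For probability vectors $p,p'$ we have $|\ip{p-p'}{f}|\le\frac12\|p-p'\|_1\spn(f)$. Assumption~\ref{as:mix} thus gives $\spn(P^\pi V)\le\gamma\spn(V)$. Note also that $1/(1-\gamma)\le2\tau$. Each policy has a unique occupancy measure $\mu^\pi$, which satisfies the balance equations
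\begin{equation}\label{eq:balance}
\sum_{s,a}\mu^\pi(s,a)\big[(PV)(s,a)-V(s)\big]=0\qquad\text{for all }V\in\mathbb R^S.
\end{equation}
The law of $s_t^\pi$ is within $2\gamma^{t-1}$ of stationarity in $\ell_1$, so
\begin{equation}\label{eq:comparator}
\Big|\E\sum_{t=1}^T r_t(s^\pi_t,a^\pi_t)-\sum_{t=1}^T\ip{\mu^\pi}{r_t}\Big|\le2\tau .
\end{equation}

\subsection{Measuring Misspecification}

For $\theta\in\mathbb R^d_+$ let $\nu_\theta(s)=\sum_a(\Phi\theta)(s,a)$. Define the policy $\pi_\theta(s)=(\Phi\theta)(s,\cdot)/\nu_\theta(s)$, taken to be uniform if $\nu_\theta(s)=0$. Rescaling $\theta$ does not change $\pi_\theta$.

\begin{definition}\label{def:err}
Let $D_{\pi,\theta}(s)=\|\mu^\pi(s,\cdot)-(\Phi\theta)(s,\cdot)\|_1$. The \emph{excess error} of $\pi$ at tolerance $\eps\ge0$ is
\[
\err_\eps(\pi)\triangleq\min_{\theta\in\Delta_d}\ \sum_{s\in S}\big[D_{\pi,\theta}(s)-\eps\,\nu_\theta(s)\big]_+ .
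\]
We set $\Pi^\Phi_\eps\triangleq\{\pi:\err_\eps(\pi)=0\}$.
\end{definition}

Thus $\err_0$ is the $\ell_1$ approximation error, and $\Pi^\Phi_0$ is the benchmark $\Pi^\Phi$ of \cite{cardoso2019}.

\section{A Sublinear Regret Algorithm for Misspecified Features}

Fix $\eps\in(0,1/4]$, put $\beta=4\eps$, and let $\eta>0$ be a learning rate. The algorithm runs in phases. During a phase it keeps a base policy $\pi_\theta$ and corrects it at each visited state by moving at most $\beta$ of the probability between actions. Between phases it changes $\theta$.

\subsection{Correcting the Base Policy}

Let $\Ent$ denote Shannon entropy. For $p\in\Delta_A$ and $q\in\mathbb R^A$ define
\begin{equation}\label{eq:local}
f^0_p(q)=\max_{u,v\in\Delta_A,\ \beta v\le p}\Big\{\ip{u-v}{q}+\frac{\Ent(u)+\Ent(v)}{\eta}\Big\}.
\end{equation}
The maximizers are $u_a\propto e^{\eta q_a}$ and $v_a=\min\{p_a/\beta,\,ce^{-\eta q_a}\}$, where the normalizing constant $c$ is found by sorting. With these $u$ and $v$, set
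\[
f_p(q)=f^0_p(q)-f^0_p(0),\qquad F_p(q)=\ip pq+\beta f_p(q),\qquad \psi_p(q)=p+\beta(u-v)\in\Delta_A .
\]
Let $R$ be the sum of the rewards seen so far in the current phase. Consider the Bellman equation
\begin{equation}\label{eq:bellman}
\rho+V(s)=F_{\pi_\theta(s)}\big(Q(s,\cdot)\big)\quad\forall s\in S,\qquad Q=R+PV .
\end{equation}
By Lemma~\ref{lem:bellman} it determines $\rho=\rho(\theta,R)$, and it determines $Q=Q_{\theta,R}$ up to an additive constant. In state $s$ we aim to draw the action from $\psi_{\pi_\theta(s)}(Q_{\theta,R}(s,\cdot))$.

\subsection{Changing the Base Policy}

Given $p$ and $q$, let $z$ be the least number such that $\sum_{a:q_a\le z}p_a\ge\beta$. Define
\begin{equation}\label{eq:K}
\tilde q_a=\max\{q_a,z\},\qquad w=\max_a q_a-z,\qquad K_p(q)_a=\tilde q_a-\ip p{\tilde q}-2\eps w .
\end{equation}
The vector $K_p(q)$ is an advantage function in which the worst actions have been clipped and a margin has been subtracted. Averaging it over each feature gives a vector $g(\theta,R)\in\mathbb R^d$:
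\[
g_j(\theta,R)\triangleq\sum_{s,a}\Phi_j(s,a)\,K_{\pi_\theta(s)}\big(Q_{\theta,R}(s,\cdot)\big)_a .
\]

\begin{lemma}\label{lem:cut}
Let $\theta>0$, let $R$ be a sum of $L\ge0$ reward functions, and let $g=g(\theta,R)$. Then $\|g\|_\infty\le6\tau L$ and
\begin{equation}\label{eq:margin}
\ip\theta g\le-\eps\sum_{j}\theta_j|g_j| .
\end{equation}
If $\pi$ is any policy and $\theta^*$ attains the minimum in $\err_\eps(\pi)$, then
\begin{equation}\label{eq:valid}
\ip{\mu^\pi}R-\rho(\theta,R)\le\ip{\theta^*}g+\frac{2\beta\ln|A|}{\eta}+6\tau L\err_\eps(\pi).
\end{equation}
\end{lemma}

We cannot solve \eqref{eq:bellman} at all states, but we can estimate its solution at any one state.

\begin{lemma}\label{lem:est}
Let $T\ge\max\{d,\tau,1/\eps\}$, let $\delta\in(0,1]$, and let $R$ be a sum of at most $T$ observed reward functions. There is a randomized procedure $\textsc{Est}(\theta,R,s,\delta)$ that returns $X\in\mathbb R^A$ with $\E\spn(X-Q_{\theta,R}(s,\cdot))\le\delta$. It runs in time $|A|^{O(1)}(T/\delta)^{O(1+\chi)}$.
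\end{lemma}

To estimate $g_j(\theta,R)$, we draw $576\,T^{10}$ pairs $(s,a)$ from $\Phi_j$ and average $K_{\pi_\theta(s)}(X)_a$, where $X=\textsc{Est}(\theta,R,s,T^{-3}/8)$. Every call uses fresh randomness. Algorithm~\ref{alg:main} gives the full method.

\begin{algorithm}[htb]
\caption{(\textsc{Corrected-MDP-RFTL})}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries input:} features $\Phi$, tolerance $\eps$, learning rate $\eta$
\STATE {\bfseries initialize:} $x\leftarrow(2/\eps)\mathbf 1\in\mathbb R^d$, \ $R\leftarrow0$, \ $\hat g^-\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE set $\theta_j\leftarrow1/x_j$ for all $j$
\STATE observe $s_t$, compute $X\leftarrow\textsc{Est}(\theta,R,s_t,1)$, and play $a_t\sim\psi_{\pi_\theta(s_t)}(X)$
\STATE set $R\leftarrow R+r_t$ and compute the estimate $\hat g$ of $g(\theta,R)$
\IF{$\max_j\theta_j|\hat g_j|<\eps/2$}
\STATE $\hat g^-\leftarrow\hat g$
\ELSE
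\STATE find the point $\bar g$ on the segment from $\hat g^-$ to $\hat g$ with $\max_j\theta_j|\bar g_j|=\eps/2$
\STATE end the phase: $x\leftarrow x-\bar g+\mathbf 1$, \ $R\leftarrow0$, \ $\hat g^-\leftarrow0$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $R$ is stored as a range of periods and is evaluated through the reward oracle.

\subsection{Analysis of the Algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:mix} holds, $\eps\in(0,1/4]$ and $T\ge\max\{d,\tau,1/\eps\}$. Run Algorithm~\ref{alg:main} with $\eta=\eps^{-1}\sqrt{17d\ln|A|\ln T/(\tau^3T)}$. For every reward sequence and every policy $\pi$,
\[
\Reg(T,\pi)\le O\Big(\tau^{3/2}\sqrt{dT\ln|A|\ln T}+d\Big(\frac{\tau^2}{\eps}+\frac1{\eps^2}\Big)\ln T\Big)+6\tau T\err_\eps(\pi).
\]
Each period takes time $|A|^{O(1)}T^{O(1+\chi)}$, with $\chi$ as in \eqref{eq:chi}. All implied constants are absolute.
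\end{theorem}

The condition on $T$ only excludes cases where the bound is trivial. If $\eps=1/(4\tau|A|)$, then $\chi\le1$. If $\eps=1/(4\tau)$, then $\chi=\log_5|A|$, and we obtain the following statements.

\begin{corollary}\label{cor:main}
Take $\eps=1/(4\tau)$ in Theorem~\ref{thm:upper}, and let $U=\tau^{3/2}\sqrt{dT\ln|A|\ln T}$.
\begin{enumerate}
\item[(a)] Every $\pi\in\Pi^\Phi_\eps$ has $\Reg(T,\pi)\le O(U)$.
\item[(b)] For any policy $\pi$, $\theta\in\Delta_d$ and $k\ge1$, let $e_k^k=\sum_sD_{\pi,\theta}(s)^k/\nu_\theta(s)^{k-1}$, with $0/0=0$. Then
\[
\Reg(T,\pi)\le O(U)+T\min\big\{\tfrac32(4\tau e_k)^k,\ 30\tau^2\,\mathrm{KL}(\mu^\pi\,\|\,\Phi\theta)\big\}.
\]
\item[(c)] Let $\zeta=1/(16\tau^2\ln T)$. If $\theta\in\Delta_d$ satisfies $|(\Phi\theta)^\top P-\nu_\theta|\le\zeta\nu_\theta$ entrywise, then $\Reg(T,\pi_\theta)\le O(U)$.
\end{enumerate}
\end{corollary}

Part (c) applies, for example, if $\Phi\theta$ is an exact occupancy measure of a nominal model $P_0$ and the true model satisfies $|P-P_0|\le\zeta P_0$.

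\medskip\noindent{\bf Proof Idea for Theorem~\ref{thm:upper}.}
Within a phase, the corrected policy follows the regularized leader, so it earns nearly $\rho(\theta,R)$. By \eqref{eq:valid}, the remaining regret of the phase is at most about $\ip{\theta^*}g$. The vector $x$ subtracts these contributions and always stays positive. This bounds their sum.

The correction restarts whenever $\theta$ changes, because following its whole history would make the recursion in \textsc{Est} too deep. With $N$ phases the restarts cost about $\beta\tau^{3/2}\sqrt{NT}$, so $N$ must be small. Here we use the margin in \eqref{eq:margin}. It forces $\sum_j\ln x_j$ to increase by $\Omega(\eps^2)$ in every phase, whatever the adversary does. Hence $N=O(d\eps^{-2}\ln T)$. The details are in Appendices~\ref{app:regret} and~\ref{app:est}.

\section{How Much Misspecification Can Be Tolerated}

The next theorem shows that the exponent $\chi$ and the factor $\tau$ multiplying the excess error are both needed.

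\begin{theorem}\label{thm:lower}
Let $|A|\ge3$, $\tau\ge1$ and $T\ge2$. Consider any randomized algorithm that makes at most $ZT$ oracle calls in total. In each case below there is an MDP satisfying Assumption~\ref{as:mix}, with $d=1$ and a fixed reward function, and a policy $\pi$ with the stated properties.
\begin{enumerate}
\item[(a)] If $\eps\in(0,1/4]$ and $Z+1\le T^{\chi/32-2}/|A|$, then $\pi\in\Pi^\Phi_\eps$ and $\Reg(T,\pi)\ge T^{3/4}-2\tau-3$.
\item[(b)] If $m\triangleq\lceil\log_2((Z+1)T^2)\rceil\le\tau/2$ and $\zeta>0$, then $\pi\in\Pi^\Phi_{4m/\tau}$, $\err_0(\pi)\le\zeta$, and
\[
\Reg(T,\pi)\ge\frac Te\min\Big\{1,\frac{\tau\zeta}{4m}\Big\}-2\tau-3 .
\]
\end{enumerate}
\end{theorem}

Suppose $Z$ is polynomial in $T$. Since $\err_\eps\le\err_0$, part (b) shows that the term $\tau T\err_\eps(\pi)$ cannot be improved by more than a factor $O(\ln T)$. It also shows that relative error $O(\ln T/\tau)$ can force regret $\Omega(T)$. Part (a) locates the threshold.

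\begin{corollary}
Fix $|A|\ge3$ and a tolerance $\eps(\tau)\in(0,1/4]$. An algorithm with running time $\mathrm{poly}(d,\tau,T)$ and regret $\mathrm{poly}(d,\tau,\ln T)\sqrt T$ against $\Pi^\Phi_{\eps(\tau)}$ exists if and only if $\tau\eps(\tau)$ is bounded.
\end{corollary}

\begin{proof}
If $\tau\eps(\tau)\le c$, apply Theorem~\ref{thm:upper} with tolerance $\min\{1/4,c/\tau\}$. Otherwise, choose $\tau$ such that $\chi/32-2$ exceeds the degree of the running time, and let $T\to\infty$ in Theorem~\ref{thm:lower}(a).
\end{proof}

\noindent{\bf Proof Idea for Theorem~\ref{thm:lower}.}
The reward lies behind $m$ stages, each opened by a secret action, and the system restarts about once every $\tau$ periods. The comparator usually waits, and plays the secret action with probability $\eps/2$. Its state distribution is uniform within each stage. A feature that always waits is therefore accurate to within $\eps$ and reveals no secret. The comparator passes about $\ln T/\ln(1+1/(\eps\tau))$ stages often enough to matter, whereas the algorithm must search exponentially many action sequences. Appendix~\ref{app:lower} contains the proof.

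\section{Conclusion}

Occupancy features need not be exact to give $\tilde O(\sqrt T)$ regret in large MDPs. Simulation can repair a relative error of order $1/\tau$ in polynomial time, and it cannot repair an error of larger order.

We have not optimized the degree of the polynomial, which is too large for direct use. We also do not claim that the factor $\tau^{3/2}\sqrt d$ in the regret is optimal. Finally, Theorem~\ref{thm:lower} concerns the oracles of Section~2. It remains open whether the ability to list the predecessors of a state, as used in \cite{abbasi2014,cardoso2019}, raises the threshold.

\appendix

\section{Regret Analysis: Proof of Theorem~\ref{thm:upper}}\label{app:regret}

We begin with the properties of the correction step and of the Bellman equation.

\begin{lemma}\label{lem:local}
The function $F_p$ is convex with gradient $\psi_p$. It satisfies $F_p(0)=0$ and $F_p(q+c\mathbf 1)=F_p(q)+c$. For all $q,y\in\mathbb R^A$,
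\begin{align}
|f_p(q+y)-f_p(q)|&\le2\|y\|_\infty,\label{eq:lip}\\
\|\psi_p(q+y)-\psi_p(q)\|_1&\le\beta\eta\spn(y),\label{eq:stable}\\
F_p(q+y)-F_p(q)&\le\ip{\psi_p(q)}y+\tfrac14\beta\eta\spn(y)^2 .\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Problem \eqref{eq:local} separates in $u$ and $v$, and entropy is $1$-strongly concave in $\ell_1$ on the simplex. Each maximizer is therefore unique and is an $\eta$-Lipschitz function of $q$ from $\ell_\infty$ to $\ell_1$. By Danskin's theorem $\nabla f_p=u-v$. This gives the first assertions and \eqref{eq:lip}. Adding a constant to $q$ does not change the maximizers, so each moves by at most $\eta\spn(y)/2$. This proves \eqref{eq:stable}. To obtain \eqref{eq:smooth}, integrate $\ip{\psi_p(q+cy)-\psi_p(q)}y\le\frac12c\beta\eta\spn(y)^2$ over $c\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:bellman}
Equation \eqref{eq:bellman} has a solution, with $\rho$ unique and $V$ unique up to a constant. For $R=0$, the pair $(\rho,V)=(0,0)$ is a solution. If $R$ is replaced by $R+r$, where $r$ takes values in $[0,1]$, the changes satisfy
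\[
0\le\Delta\rho\le1,\qquad\spn(\Delta V)\le2\tau,\qquad\spn(\Delta Q)\le3\tau .
\]
\end{lemma}

\begin{proof}
Let $(\mathcal TV)(s)=F_{\pi_\theta(s)}((R+PV)(s,\cdot))$. By the mean value theorem, $F_p(q')-F_p(q)=\ip{\bar p}{q'-q}$ for some $\bar p\in\Delta_A$. Hence $\mathcal TV'-\mathcal TV=P^{\bar\pi}(V'-V)$ for some policy $\bar\pi$. So $\mathcal T$ is a $\gamma$-contraction in the span norm on functions modulo constants. This gives existence and uniqueness. The case $R=0$ follows from $F_p(0)=0$.

Subtracting the equations for $R$ and $R+r$ gives, in the same way,
\[
\Delta\rho+\Delta V(s)=\ip{\bar\pi(s)}{r(s,\cdot)}+(P^{\bar\pi}\Delta V)(s)
\]
for some policy $\bar\pi$. Averaging over its stationary distribution shows that $\Delta\rho\in[0,1]$. Taking spans gives $\spn(\Delta V)\le1+\gamma\spn(\Delta V)$, so $\spn(\Delta V)\le2\tau$. Finally, $\Delta Q=r+P\Delta V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
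Fix a state $s$. Put $p=\pi_\theta(s)$, $q=Q_{\theta,R}(s,\cdot)$ and $K=K_p(q)$, and let $z$, $\tilde q$ and $w=w(s)$ be as in \eqref{eq:K}. Lemma~\ref{lem:bellman} gives $0\le w\le\spn(q)\le3\tau L$. Since $\spn(\tilde q)\le w$,
\[
\|K\|_\infty\le2w,\qquad\ip pK=-2\eps w .
\]
Hence $\|g\|_\infty\le6\tau L$. Summing over states also gives
\[
\ip\theta g=-2\eps\sum_s\nu_\theta(s)w(s),\qquad\sum_j\theta_j|g_j|\le2\sum_s\nu_\theta(s)w(s).
\]
This proves \eqref{eq:margin}.

For \eqref{eq:valid}, we choose a feasible point of \eqref{eq:local}. Let $u$ be concentrated on a maximizer of $q$. Let $\beta v$ agree with $p$ on $\{a:q_a<z\}$ and place its remaining mass on $\{a:q_a=z\}$. The definition of $z$ makes this possible with $\beta v\le p$. Then $\ip{p-\beta v}q=\ip p{\tilde q}-\beta z$. Entropies lie in $[0,\ln|A|]$, so
\[
F_p(q)\ge\ip p{\tilde q}+\beta w-b,\qquad b\triangleq2\beta\ln|A|/\eta .
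\]
Put $C_a=\tilde q_a-\ip p{\tilde q}-\beta w$. Then $q_a-F_p(q)\le C_a+b$ and $\|C\|_\infty\le2w$. Since $\beta=4\eps$, we also have $K=C+2\eps w\mathbf 1$. It follows that
\begin{align*}
\ip{\mu^\pi(s,\cdot)}C&\le\ip{(\Phi\theta^*)(s,\cdot)}C+2wD_{\pi,\theta^*}(s)\\
&=\ip{(\Phi\theta^*)(s,\cdot)}K+2w\big(D_{\pi,\theta^*}(s)-\eps\nu_{\theta^*}(s)\big)\\
&\le\ip{(\Phi\theta^*)(s,\cdot)}K+6\tau L\big[D_{\pi,\theta^*}(s)-\eps\nu_{\theta^*}(s)\big]_+ .
\end{align*}
By \eqref{eq:balance} and \eqref{eq:bellman},
\[
\ip{\mu^\pi}R-\rho=\sum_{s,a}\mu^\pi(s,a)\big[Q(s,a)-F_{\pi_\theta(s)}(Q(s,\cdot))\big].
\]
Summing the preceding bounds over $s$ gives \eqref{eq:valid}.
\end{proof}

Let $\mathcal E$ be the event that $\|\hat g-g(\theta,R)\|_\infty\le1/2$ in every period.

\begin{lemma}\label{lem:event}
The event $\mathcal E$ has probability at least $1-1/T$.
\end{lemma}

\begin{proof}
Suppose $q$ changes by at most $c$ in each coordinate. Then $z$ and $\tilde q$ change by at most $c$, and $w$ by at most $2c$. So $K_p(q)$ changes by at most $3c$. Since $K_p$ is invariant under adding constants, $\|K_p(q)-K_p(q')\|_\infty\le2\spn(q-q')$. The exact values of $K$ are bounded by $6\tau T\le6T^2$. Conditionally on the past, Lemma~\ref{lem:est} therefore gives
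\[
\E|\hat g_j-g_j|\le\frac{2T^{-3}}8+\frac{6T^2}{24T^5}=\frac{T^{-3}}2 .
\]
Apply Markov's inequality and a union bound over the $dT\le T^2$ estimates.
\end{proof}

We next bound the number $N$ of completed phases.

\begin{lemma}\label{lem:phases}
At all times $x_j\ge2/\eps$. At the end of a phase, the base policy changes by at most $3\eps$ in $\ell_1$ at each state. On $\mathcal E$ we have $N+1\le\bar N\triangleq17d\eps^{-2}\ln T$.
\end{lemma}

\begin{proof}
Let $x'=x-\bar g+\mathbf 1$. Since $|\bar g_j|\le\eps x_j/2$, we have $x_j'\ge(1-\eps/2)x_j+1$. The first claim follows by induction. It implies $x'_j/x_j\in[1-\eps/2,1+\eps]$. The new base policy is thus at least $(1-\eps/2)/(1+\eps)\ge1-3\eps/2$ times the old one, entrywise. This gives the second claim.

Assume $\mathcal E$ and consider a completed phase of length $L$. Let $R$ be its total reward function, and let $R^-$ be the same sum without the last period. The vector $\bar g$ is a convex combination of estimates of $g(\theta,R^-)$ and $g(\theta,R)$. This also holds for $L=1$, because $g(\theta,0)=0$. Let $g$ be the same combination of the exact vectors. By convexity it satisfies \eqref{eq:margin}, and $\|g-\bar g\|_\infty\le1/2$. Since $\theta_j\le\eps/2$,
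\[
y\triangleq\max_j\theta_j|g_j|\in[\eps/4,\,3\eps/4].
\]
We have $x'_j\ge x_j-g_j=x_j(1-\theta_jg_j)$, and $\ln(1-c)\ge-c-c^2$ for $|c|\le1/2$. Therefore
\[
\sum_j\ln\frac{x'_j}{x_j}\ge-\ip\theta g-\sum_j(\theta_jg_j)^2\ge(\eps-y)\sum_j\theta_j|g_j|\ge(\eps-y)y\ge\frac{3\eps^2}{16}.
\]
On the other hand, $x'_j-x_j\le6\tau L+3/2\le8\tau L$. So $x_j$ never exceeds $1+4\eps\tau T\le T^3$ times its initial value. Thus $3\eps^2N/16\le3d\ln T$, which proves the last claim.
\end{proof}

The phases and their parameters depend only on the rewards and on the randomness used for the estimates $\hat g$. They do not depend on the actual trajectory. From now on we condition on that randomness. Write $(\theta^i,R^i)$ for the parameter and total reward function of phase $i$, including a last incomplete phase if there is one.

\begin{lemma}\label{lem:track}
We have
\[
\sum_i\rho(\theta^i,R^i)-\E\sum_{t=1}^Tr_t(s_t,a_t)\le4\tau^2+14\beta\eta\tau^3T+38\eps\tau^2N .
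\]
\end{lemma}

\begin{proof}
Let $(\theta,R)$ be the values at the start of period $t$, and put $\pi_t(s)=\psi_{\pi_\theta(s)}(Q_{\theta,R}(s,\cdot))$. The call to \textsc{Est} uses fresh randomness, so the algorithm follows the Markov policy $\tilde\pi_t(s)=\E\,\psi_{\pi_\theta(s)}(\textsc{Est}(\theta,R,s,1))$. By \eqref{eq:stable}, $\|\tilde\pi_t(s)-\pi_t(s)\|_1\le\beta\eta$.

Let $\Delta\rho_t$, $\Delta V_t$ and $\Delta Q_t=r_t+P\Delta V_t$ be the changes caused by adding $r_t$ to $R$, with $\theta$ fixed. By \eqref{eq:smooth} and Lemma~\ref{lem:bellman},
\begin{align*}
\Delta\rho_t+\Delta V_t(s)&\le\ip{\pi_t(s)}{\Delta Q_t(s,\cdot)}+\tfrac94\beta\eta\tau^2\\
&\le\ip{\tilde\pi_t(s)}{\Delta Q_t(s,\cdot)}+4\beta\eta\tau^2 .
\end{align*}
Averaging over the law $\nu_t$ of $s_t$ gives
\begin{equation}\label{eq:step}
\Delta\rho_t-\E\,r_t(s_t,a_t)\le\ip{\nu_{t+1}-\nu_t}{\Delta V_t}+4\beta\eta\tau^2\le\tau\|\nu_{t+1}-\nu_t\|_1+4\beta\eta\tau^2 .
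\end{equation}

For $t\ge2$ let $\omega_t=\max_s\|\tilde\pi_t(s)-\tilde\pi_{t-1}(s)\|_1$. Within a phase, \eqref{eq:stable} gives $\omega_t\le3\beta\eta\tau+2\beta\eta\le5\beta\eta\tau$. Across two phases $\omega_t\le4\beta+3\eps=19\eps$, because each played policy is within $2\beta$ of its base policy. Assumption~\ref{as:mix} gives $\|\nu_{t+1}-\nu_t\|_1\le\gamma\|\nu_t-\nu_{t-1}\|_1+\omega_t$. Hence
\[
\sum_{t=1}^T\|\nu_{t+1}-\nu_t\|_1\le2\tau\,(2+5\beta\eta\tau T+19\eps N).
\]
Now sum \eqref{eq:step} over $t$. The increments $\Delta\rho_t$ of phase $i$ add up to $\rho(\theta^i,R^i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:event}, the complement of $\mathcal E$ contributes at most $1$ to the regret. Assume $\mathcal E$. Let $\theta^*\in\Delta_d$ attain $\err_\eps(\pi)$, and let $b=2\beta\ln|A|/\eta$.

Consider a completed phase $i$ of length $L_i$, with final vector $\bar g^i$. By Lemma~\ref{lem:bellman}, removing its last reward lowers $\ip{\mu^\pi}R-\rho(\theta^i,R)$ by at most $1$. Apply \eqref{eq:valid} with and without that reward, and take the convex combination that defines $\bar g^i$. Including the estimation error, we obtain
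\[
\ip{\mu^\pi}{R^i}-\rho(\theta^i,R^i)\le\ip{\theta^*}{\bar g^i}+\tfrac32+b+6\tau L_i\err_\eps(\pi).
\]
The same inequality holds for an incomplete phase if $\bar g^i$ denotes its last estimate $\hat g$.

Let $x$ be the final value of that vector. The $j$-th coordinates of $\bar g^i$ over the completed phases add up to $2/\eps+N-x_j$. An incomplete phase adds at most $\eps x_j/2\le x_j$. Hence $\sum_i\ip{\theta^*}{\bar g^i}\le2/\eps+N$. Combining this with \eqref{eq:comparator} and Lemmas~\ref{lem:phases} and~\ref{lem:track} yields
\begin{align*}
\Reg(T,\pi)\le{}&1+2\tau+4\tau^2+\frac2\eps+\Big(\frac52+38\eps\tau^2\Big)\bar N\\
&+\frac{2\beta\bar N\ln|A|}\eta+14\beta\eta\tau^3T+6\tau T\err_\eps(\pi).
\end{align*}
The first line is $O(d(\tau^2/\eps+1/\eps^2)\ln T)$. Since $\eta=\sqrt{\bar N\ln|A|/(\tau^3T)}$, the two terms containing $\eta$ add up to
\[
16\beta\sqrt{\bar N\tau^3T\ln|A|}=64\,\tau^{3/2}\sqrt{17\,dT\ln|A|\ln T}.
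\]
Each period makes $O(dT^{10})$ calls to \textsc{Est}, with $\delta\ge T^{-3}/8$. The running time follows from Lemma~\ref{lem:est}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The second term in Theorem~\ref{thm:upper} is $O(d\tau^3\ln T)$. This is $O(U)$ if $T\ge d\tau^3\ln T$. Otherwise $\Reg(T,\pi)\le T=O(U)$. In both cases $\Reg(T,\pi)\le O(U)+6\tau T\err_\eps(\pi)$, which gives (a).

For (b), the inequality $[D-\eps\nu]_+\le D^k/(\eps\nu)^{k-1}$ gives $\err_\eps(\pi)\le(4\tau)^{k-1}e_k^k$. Also, for $y,y'\ge0$,
\[
|y-y'|\le(\sqrt y-\sqrt{y'})^2+2\sqrt{y'}\,|\sqrt y-\sqrt{y'}|\le(1+1/\eps)(\sqrt y-\sqrt{y'})^2+\eps y'.
\]
Apply this to the entries of $\mu^\pi$ and $\Phi\theta$. Since $\sum_{s,a}(\sqrt{\mu^\pi}-\sqrt{\Phi\theta})^2\le\mathrm{KL}(\mu^\pi\|\Phi\theta)$, we get $\err_\eps(\pi)\le5\tau\,\mathrm{KL}(\mu^\pi\|\Phi\theta)$.

For (c), let $h=\lceil\tau\ln T\rceil$, so that $h\zeta\le\eps/2$. We have $(\Phi\theta)^\top P=\nu_\theta P^{\pi_\theta}$. By induction, $\nu_\theta(P^{\pi_\theta})^h$ lies entrywise between $(1-\zeta)^h\nu_\theta\ge(1-\eps)\nu_\theta$ and $(1+\zeta)^h\nu_\theta\le(1+\eps)\nu_\theta$. It is also within $2/T$ in $\ell_1$ of the stationary state distribution $\nu$ of $\pi_\theta$. Since $D_{\pi_\theta,\theta}(s)=|\nu(s)-\nu_\theta(s)|$, we obtain $\err_\eps(\pi_\theta)\le2/T$.
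\end{proof}

\section{Solving the Bellman Equation at One State: Proof of Lemma~\ref{lem:est}}\label{app:est}

The linear part of \eqref{eq:bellman} can be evaluated by simulating $\pi_\theta$. Recursion is needed only for the nonlinear part, which carries the small factor $\beta$.

\medskip\noindent{\bf Truncation.}
Let $V_0=0$, $V_h=\mathcal TV_{h-1}$ and $Q_h=R+PV_{h-1}$, with $\mathcal T$ as in Lemma~\ref{lem:bellman}. Since $F_p(q)$ lies between the smallest and largest entries of $q$, we have $0\le Q_h\le hT$. The solution of \eqref{eq:bellman} has $\spn(V)\le2\tau T$. For $H=1+\lceil\tau\ln(4\tau T/\delta)\rceil$, contraction therefore gives $\spn(Q_H-Q_{\theta,R})\le\delta/2$. It suffices to estimate $Q_H(s,\cdot)$ with root mean square error $\delta/4$ in $\ell_\infty$.

Abbreviate $f_{\pi_\theta(s)}$ to $f_s$. In this appendix, $(s_i,a_i)_{i\ge0}$ is a simulated trajectory that starts at $(s,a)$ and then follows $\pi_\theta$. Unrolling the recursion gives
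\begin{equation}\label{eq:unroll}
Q_h(s,a)=\E\Big[\sum_{i=0}^{h-1}R(s_i,a_i)+\beta\sum_{i=1}^{h-1}f_{s_i}\big(Q_{h-i}(s_i,\cdot)\big)\Big].
\end{equation}

\medskip\noindent{\bf The estimator.}
Set
\[
M=\min\Big\{|A|,\Big\lceil1+\frac1{\eps\tau}\Big\rceil\Big\}\ge2,\qquad\Lambda=2M^2,\qquad\lambda=32\beta M,\qquad k=2\lceil\log_2|A|\rceil+3 .
\]
We define random vectors $X_n(h,s)\in\mathbb R^A$ for $1\le h\le H$, starting from $X_0=0$. Two kinds of samples are used at a pair $(s,a)$. The first is $G=\sum_{i<h}R(s_i,a_i)$. For the second, draw $\sigma\ge1$ with $\Pr(\sigma=i)=\lambda(1+\lambda)^{-i}$, independently of the trajectory. If $\sigma\ge h$, put $W_l=0$. Otherwise put
\[
W_l=\frac\beta\lambda(1+\lambda)^\sigma\Big[f_{s_\sigma}\big(X_l(h-\sigma,s_\sigma)\big)-f_{s_\sigma}\big(X_{l-1}(h-\sigma,s_\sigma)\big)\Big].
\]
All samples and recursive calls use independent randomness. For $n\ge1$ let
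\[
Y=\big(\text{mean of }4\Lambda^n\text{ copies of }G\big)+\sum_{l=1}^{n-1}\big(\text{mean of }\Lambda^{n-l}\text{ copies of }W_l\big).
\]
The coordinate $X_n(h,s)_a$ is the median of $k$ independent copies of $Y$.

\medskip\noindent{\bf Error.}
Let $e_{n,h}=HT\,M^{-n}(1+\lambda)^h$. We show by induction on $n$ that, for all $h$ and $s$,
\begin{equation}\label{eq:mse}
\E\|X_n(h,s)-Q_h(s,\cdot)\|_\infty^2\le e_{n,h}^2 .
\end{equation}
The case $n=0$ follows from $0\le Q_h\le HT$. Let $n\ge1$. The expectations of the $W_l$ telescope, and $f_s(0)=0$. Hence $\E Y$ is the right side of \eqref{eq:unroll} with $X_{n-1}(h-i,s_i)$ in place of $Q_{h-i}(s_i,\cdot)$. By \eqref{eq:lip},
\[
|\E Y-Q_h(s,a)|\le2\beta\sum_{i=1}^{h-1}e_{n-1,h-i}\le\frac{2\beta}\lambda e_{n-1,h}=\frac{e_{n,h}}{16}.
\]
Given $\sigma$ and $s_\sigma$, the bracket in $W_l$ has $L^2$ norm at most $2(e_{l,h-\sigma}+e_{l-1,h-\sigma})\le4e_{l-1,h-\sigma}$. Therefore
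\[
\E W_l^2\le\Big(\frac{4\beta}\lambda e_{l-1,h}\Big)^2=\frac{M^{2(n-l)}}{64}e_{n,h}^2 .
\]
The means of the $W_l$ thus contribute variance at most $\sum_l2^{-(n-l)}e_{n,h}^2/64\le e_{n,h}^2/64$. Since $G\in[0,HT]$, its mean contributes at most $(HT)^2/(16\Lambda^n)\le e_{n,h}^2/32$. Altogether,
\[
\E(Y-Q_h(s,a))^2\le v\triangleq e_{n,h}^2/16 .
\]

A median has squared error above $y$ only if at least half of the copies do. For $y\ge8v$, Markov's inequality and a union bound over actions and subsets of copies give
\[
\Pr\big(\|X_n(h,s)-Q_h(s,\cdot)\|_\infty^2>y\big)\le|A|\,2^k(v/y)^{k/2}\le(8v/y)^{k/2}\le(8v/y)^2 .
\]
Integrating over $y$ bounds the second moment by $16v$. This proves \eqref{eq:mse}. The procedure \textsc{Est} returns $X_n(H,s)$ with
\[
n=\Big\lceil\frac{\ln(4HT/\delta)+\lambda H}{\ln M}\Big\rceil,
\]
for which $e_{n,H}\le\delta/4$.

\medskip\noindent{\bf Cost.}
Let $c_n$ be the largest number of trajectories simulated in a call to $X_n$. Then $c_0=0$ and
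\[
c_n\le k|A|\Big(4\Lambda^n+\sum_{l=1}^{n-1}\Lambda^{n-l}(1+c_l+c_{l-1})\Big).
\]
Put $\kappa=9k|A|$. If $c_l\le(\kappa\Lambda)^l$ for all $l<n$, the right side is at most $k|A|\Lambda^n(5+4\kappa^{n-1})\le(\kappa\Lambda)^n$. Since $k\le3|A|$ and $M\le|A|$, we conclude that $c_n\le|A|^{10n}$.

Let $\ell=\ln(T/\delta)$. Then $H=O(\tau\ell)$ and $\ln(4HT/\delta)=O(\ell)$. Because $M\le2+1/(\eps\tau)$, we also have $\lambda H=O((1+\eps\tau)\ell)$. Hence
\[
\ln c_n=O\Big(\ln|A|+\ell\,(1+\eps\tau)\frac{\ln|A|}{\ln M}\Big).
\]
If $\eps\tau\ge1$, then $\eps\tau\ln|A|\le\chi$. If $\eps\tau<1$, then $\ln|A|/\ln M\le\max\{1,\chi\}$. In both cases $\ln c_n=O(\ln|A|+(1+\chi)\ell)$. Each trajectory has at most $H$ steps, and each step takes time polynomial in $d$, $|A|$ and $T$. This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts follow from one construction.

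\begin{lemma}\label{lem:lock}
Let $B=|A|-1\ge2$, let $\xi,\alpha\in(0,1]$, and let $m$ be an integer with $B^m\ge(Z+1)T^2$. Put $\varphi=\gamma\xi/(1-\gamma+\gamma\xi)$. For every algorithm making at most $ZT$ oracle calls, there is an MDP satisfying Assumption~\ref{as:mix}, with $d=1$ and a fixed reward, and a policy $\pi\in\Pi^\Phi_{2\xi}$ such that
\[
\err_0(\pi)\le2\xi\alpha,\qquad\Reg(T,\pi)\ge\alpha\varphi^mT-2\tau-3 .
\]
\end{lemma}

\begin{proof}
\emph{The MDP.} Let $k\ge T$ be a large integer. There is a state $\bot$, and there are layers $0,\dots,m$ of $k^2$ states each. The actions are $0,1,\dots,B$. Independently in each layer, a uniformly random set of $k$ states is \emph{bad} and the other states are \emph{good}. Each state in a layer $i<m$ has an independent uniform \emph{key} in $\{1,\dots,B\}$. The reward is $1$ at good states of layer $m$ and $0$ elsewhere.

In every step, with probability $1-\gamma$, the system restarts. It then moves to a uniform state of layer $0$ with probability $\alpha$, and to $\bot$ otherwise. This ensures Assumption~\ref{as:mix}. The initial state has the restart distribution. If there is no restart, the state is unchanged when it is $\bot$, when it is in layer $m$, or when the action is $0$. In all other cases the system moves to the next layer. The new state is a uniform good state if the current state is good and the action is its key. Otherwise it is a uniform bad state.

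\emph{The comparator.} In layers below $m$, let $\pi$ play the key with probability $\xi$ and action $0$ otherwise. Elsewhere let it play $0$. Under $\pi$, good states advance to good states and bad states to bad states. Its stationary distribution $\nu$ is therefore uniform within each layer. The balance equations give mass $\alpha(1-\varphi)\varphi^i$ to layer $i<m$ and mass $\alpha\varphi^m$ to layer $m$.

Take $\Phi_1(s,a)=\nu(s)\mathbb I\{a=0\}$. This feature does not depend on the keys or on the bad sets, so we may give it to the algorithm in full. We have $D_{\pi,1}(s)=2\xi\nu(s)$ in layers below $m$, and $D_{\pi,1}(s)=0$ elsewhere. This proves the two claims about the error. By \eqref{eq:comparator}, the expected reward of $\pi$ is at least
\[
\alpha\varphi^m(1-1/k)T-2\tau\ge\alpha\varphi^mT-2\tau-1 .
\]
It remains to show that the algorithm's expected reward, averaged over the random MDP, is at most $2$. Some realization then has the same bound.

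\emph{An ideal experiment.} Treat the initial draw and the actual transitions as simulator calls. There are then at most $(Z+1)T$ calls. A state other than $\bot$ is \emph{seen} once it has been named in a call or returned by one, and we reveal its reward at that time. At most $J=2(Z+1)T$ states are seen.

In the ideal experiment, a key is drawn when its state is first seen. An unseen state named by the algorithm is declared good. Whenever a random state of a layer is required, we return a uniform unseen state of that layer. We declare it good or bad as the transition rule prescribes, and good in the case of a restart.

In the true experiment, condition on the history and on the types and keys of the seen states. The remaining bad states of each layer form a uniform subset of its unseen states. A newly named state or a restart state is thus bad with probability at most $k/(k^2-J)$. A random draw returns a seen state with probability at most $J/k$. If it returns an unseen state of a given type, then by symmetry that state is uniform among the unseen states of the layer. The two experiments can therefore be coupled so that they agree except with probability at most $J(k/(k^2-J)+J/k)$. Choose $k$ so large that this is at most $1/T$.

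\emph{Searching the ideal experiment.} Each move to the next layer creates a new child of the queried state, so the seen states form a forest. Call a state \emph{rooted} if the root of its tree is in layer $0$. Every state other than $\bot$ on the actual trajectory is rooted. A rooted state of layer $m$ is good exactly when the $m$ actions on its path equal the keys of its $m$ ancestors. Let $\mathcal G$ be the event that such a good state is seen. The algorithm earns nothing outside $\mathcal G$.

Modify the experiment by reporting reward $0$ at all rooted states. This does not change $\Pr(\mathcal G)$, because the two runs agree until $\mathcal G$ occurs. In the modified experiment, the transcript is independent of the keys of the rooted states. Given the transcript, each of the at most $(Z+1)T$ rooted states of layer $m$ is good with probability $B^{-m}$. Hence $\Pr(\mathcal G)\le(Z+1)TB^{-m}\le1/T$. The expected reward in the true experiment is at most $T(1/T+1/T)=2$.
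\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\tau\ge1$, we have $1/\varphi=1+(e^{1/\tau}-1)/\xi\le1+2/(\xi\tau)$.

For (a), take $\xi=\eps/2$, $\alpha=1$ and $m=\lfloor\ln T/(4\ln(1/\varphi))\rfloor$. Then $\varphi^m\ge T^{-1/4}$. We have $\ln(1/\varphi)\le4\ln(1+1/(\eps\tau))$ and $\ln B\ge\frac12\ln|A|$. Therefore
\[
B^m\ge T^{\chi/32}/|A|\ge(Z+1)T^2,
\]
and Lemma~\ref{lem:lock} applies.

For (b), take $\xi=2m/\tau$ and $\alpha=\min\{1,\tau\zeta/(4m)\}$. Then $B^m\ge2^m\ge(Z+1)T^2$, $2\xi\alpha\le\zeta$ and $\varphi^m\ge(1+1/m)^{-m}\ge1/e$. Lemma~\ref{lem:lock} again gives the claim.
\end{proof}

\end{document}
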